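\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Nb}{\mathcal{N}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf The asynchronous distributed dual ascent\\ needs no constraint qualification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
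The dual ascent is known to solve strongly convex constraint-coupled problems over an asynchronous network when the delays are bounded and the constraints satisfy a Slater and a rank condition. We show that these two conditions can be replaced by feasibility: the primal iterates converge even if no Lagrange multiplier exists. We also prove matching upper and lower bounds on the dual gap, for each individual problem and every admissible schedule. In particular, the gap is $O(k^{-s})$, with $0<s<1$, if and only if the problem satisfies a H\"older inequality with exponent $2s/(1+s)$. The results hold for an enlarged range of constant step sizes. With vanishing steps, they extend to unbounded delays and require no knowledge of any problem or network constant.
\end{abstract}

\section{Introduction}

When a group of agents shares limited resources, prices are a convenient means of coordination. Each agent optimizes its own cost at the current prices, and each price is corrected according to the violation of its constraint. In a large network, this dual ascent should run without a common clock and with late messages. It should also work without global checks on the problem data. Strict feasibility and linear independence of the constraints are hard to verify locally, and they can fail when a resource is exhausted or when two agents impose the same constraint. Optimal prices may then form an unbounded set, or not exist at all. This paper determines how the asynchronous dual ascent behaves in these situations.

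\emph{Literature review:} Low and Lapsley \cite{Low} analyzed a dual ascent for flow control in the partially asynchronous model of Bertsekas and Tsitsiklis \cite[\S7]{BT}. The work closest to ours is by Bianchi, Ananduta and Grammatico \cite{BAG}, who treat nonsmooth costs, convex coupling constraints and uncoordinated step sizes. They prove primal convergence, without a rate, under a Slater and a rank condition, which keep the dual iterates bounded. Su et al.\ \cite{Su} obtain an $O(1/k)$ rate for affine inequalities and compact local sets, under Slater's condition and with all multipliers updated together. Wang and Hu \cite{WangHu} give an ergodic rate for a delayed dual proximal method, assuming a constraint qualification and known bounds on the multipliers. The rates for general asynchronous gradient methods in \cite{Tseng,SHY} also presuppose a minimizer in the convex case. Local and delay-adaptive step sizes are studied in \cite{Ubl,Wu}, and vanishing ones in \cite{Borkar,Lin}.

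Less is known without multipliers. Dykstra's method, an exact dual block maximization, converges with no constraint qualification \cite{BD}. Pang \cite{Pang1} extends this property to distributed consensus problems; his rates \cite{Pang2} require a dual solution. For inverse problems with linear equality constraints, Jin \cite{Jin} and Jin and Wang \cite{JinWang} derive rates for the \emph{synchronous} dual gradient method and its flow from variational source conditions, of which our inequality \eqref{eq:holder} is an analogue. The idea of proving that such a condition is also necessary for a rate comes from regularization theory \cite{Neubauer}. We are not aware of any rate, or converse, for a dual method with delays when multipliers do not exist.

\emph{Contributions:} We study the algorithm of \cite{BAG} and strengthen \cite[Th.~1]{BAG} as follows.
\begin{itemize}
\item We replace the Slater and rank conditions by feasibility. For constant steps, we also remove the global Lipschitz condition on the constraints.
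\item We bound the error of the last iterate in terms of the error of the quadratic penalty method, and we prove a reverse bound. For example, every feasible semialgebraic problem without multipliers has an exponent $s\in(0,1)$ such that the dual gap is $\Theta(k^{-s})$ under every partially asynchronous schedule.
\item We enlarge the range of constant step sizes, by a factor of order $\sqrt d$ on homogeneous networks of degree $d$.
\item We show that, with vanishing steps, the same bounds hold in terms of the accumulated step size, under a sharp condition that permits unbounded delays.
\end{itemize}
The main obstacle is that the dual iterates can diverge, while uneven update frequencies invalidate the usual estimate of their distance from a comparison point. We control their growth by a packing argument on the unit sphere (Lemma~\ref{lem:escape}).

\emph{Notation:} $\N=\{0,1,\dots\}$. Vector norms are Euclidean and matrix norms are spectral. The operator $\col$ stacks vectors, and $\proj_\Omega$ is the Euclidean projection onto $\Omega$. We write $A\succ B$ if $A-B$ is positive definite. Intervals of indices contain only integers.

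\section{Problem setup and mathematical background}\label{sec:setup}

The agents $\I=\{1,\dots,N\}$ are the nodes of an undirected graph. The neighborhood $\Nb_i$ of agent $i$ includes $i$ itself. The problem is
\begin{equation}\label{eq:problem}
\min_{x_i\in\R^{n_i},\,i\in\I}\ f(x):=\sum_{i\in\I}f_i(x_i)
\quad\text{s.t.}\quad
\sum_{j\in\Nb_i}c_{i,j}(x_j)\le 0,\quad \sum_{j\in\Nb_i}a_{i,j}(x_j)=0,\quad\forall i\in\I,
\end{equation}
where $c_{i,j}$ takes values in $\R^{p_i}$ and $a_{i,j}$ is affine with values in $\R^{m_i-p_i}$. Let $g_{i,j}:=\col(c_{i,j},a_{i,j})$ and $g(x):=\col((\sum_{j\in\Nb_i}g_{i,j}(x_j))_{i\in\I})\in\R^m$, where $m:=\sum_im_i$. The multipliers live in the cone $\Omega:=\prod_i\Omega_i$, with $\Omega_i:=\R_{\ge0}^{p_i}\times\R^{m_i-p_i}$. The constraint violation is $v(x):=\|\proj_\Omega(g(x))\|$.

\begin{assumption}[Convexity and feasibility]\label{asm:1}~
\begin{itemize}
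\item[(i)] Each $f_i:\R^{n_i}\to\R\cup\{\infty\}$ is proper, closed and $\rho_i$-strongly convex, with $\rho_i>0$.
\item[(ii)] On $\dom f_j$, each $g_{i,j}$ has convex components and Lipschitz constant $\theta_{i,j}$.
\item[(iii)] Some $x\in\dom f$ satisfies $v(x)=0$.
\end{itemize}
\end{assumption}

Problem \eqref{eq:problem} then has a unique solution $x^\star$, with value $f^\star$. In \cite{BAG} it is further required that some interior point of $\dom f$ be strictly feasible and that the equality constraints have full row rank.

Set $\theta_{i,j}:=0$ for $j\notin\Nb_i$, and define $M\in\R^{N\times N}$ by
\[
M_{i,l}:=\sum_{j\in\I}\frac{\theta_{i,j}\theta_{l,j}}{\rho_j}.
\]
For $y\in\Omega$, let $X(y)=\col((X_j(y))_{j\in\I})$ be the unique minimizer of $f+\langle y,g\rangle$, and let $q(y)$ be the minimum value. The block $X_j(y)$ depends only on $(y_l)_{l\in\Nb_j}$. We write
\[
G(y):=g(X(y)),\qquad e(y):=f^\star-q(y)\ge0,
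\]
and call $e$ the \emph{dual gap}. A \emph{dual solution} is a point $y\in\Omega$ with $e(y)=0$. There may be none.

\subsection{Synchronous dual ascent and the penalty gap}

We measure the difficulty of \eqref{eq:problem} by the \emph{penalty gap}
\begin{equation}\label{eq:P}
P(t):=f^\star-\min_x\Big\{f(x)+\frac t2v(x)^2\Big\}=\min_{z\in\Omega}\Big\{e(z)+\frac{\|z\|^2}{2t}\Big\},\qquad t>0.
\end{equation}
Lemma~\ref{lem:P} proves the second equality and shows that $P(t)\downarrow0$ as $t\to\infty$. For $s\in(0,1)$ and $T\ge1$, let
\[
\Pi_s(T):=\sup_{1\le t\le T}t^sP(t).
\]
Since $T^{-s}\Pi_s(T)\le(t_0/T)^sP(1)+P(t_0)$ for every $t_0\ge1$, we have
\begin{equation}\label{eq:Pi0}
\lim_{T\to\infty}T^{-s}\Pi_s(T)=0.
\end{equation}

To see why $P$ is the natural benchmark, consider the synchronous iteration $y(k+1)=\proj_\Omega(y(k)+\gamma G(y(k)))$, with $y(0)=0$ and $\gamma\|M\|\le1$. The textbook analysis telescopes $\|y(k)-z\|^2$ for an arbitrary $z\in\Omega$ and gives $e(y(k))\le P(\gamma k)$. This telescoping is lost when different blocks are updated at different times, even in the absence of delays.

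\section{Asynchronous distributed dual ascent}

Agent $i$ is active at the times in a set $T_i\subseteq\N$. At time $k$, its information on agent $j\in\Nb_i$ dates from time $\tau_{i,j}^k\in[0,k]$. The counter $k$ is not available to the agents. The iteration below is that of \cite{BAG}, except that the step sizes may vary.

\medskip
\noindent\textbf{Algorithm 1.} Start from $y(0)=0$ and $x(0)=X(0)$. For $k\in\N$ and $i\in\I$, let
\[
F_i(k):=\sum_{j\in\Nb_i}g_{i,j}(x_j(\tau^k_{i,j})).
\]
If $k\in T_i$, then
\begin{align*}
x_i(k+1)&=\argmin_{x_i}\Big\{f_i(x_i)+\sum_{j\in\Nb_i}\langle g_{j,i}(x_i),y_j(\tau_{i,j}^k)\rangle\Big\},\\
y_i(k+1)&=\proj_{\Omega_i}\big(y_i(k)+\gamma_i(k)F_i(k)\big).
\end{align*}
Otherwise, $x_i(k+1)=x_i(k)$ and $y_i(k+1)=y_i(k)$.

\begin{assumption}[Asynchronism and step sizes]\label{asm:2}
There is an integer $Q\ge1$ such that each $T_i$ meets every interval of $Q$ consecutive times. Moreover, one of the following holds.
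\begin{itemize}
\item[(A)] \emph{Bounded delays.} We have $k-\tau_{i,j}^k\le Q$ for all $i,j,k$. The steps $\gamma_i(k)=\gamma_i>0$ are constant, and $\Gamma:=\diag(\gamma_1,\dots,\gamma_N)$ satisfies
\begin{equation}\label{eq:step}
\Gamma^{-1}\succ\big(3Q+\tfrac12\big)M.
\end{equation}
In this case we set $\beta_k:=1$ for all $k$.
\item[(B)] \emph{Unbounded delays.} Each agent uses the step $\beta_\nu$ in its own update number $\nu=0,1,\dots$, where $\beta_0=1$, $\beta_k\downarrow0$, and $(k+1)\beta_k$ is nondecreasing. The delays satisfy $\beta_k(k-\tau_{i,j}^k)\to0$ for all $i,j$.
\end{itemize}
\end{assumption}

Let $S_k:=\sum_{h=0}^k\beta_h$. In case (A), $S_k=k+1$. In both cases $\beta_k\ge1/(k+1)$, so $S_k\to\infty$. Our main result is the following.

\begin{theorem}\label{th:main}
Under Assumptions \ref{asm:1} and \ref{asm:2}, the iterates of Algorithm~1 satisfy $x(k)\to x^\star$. Moreover, for every $s\in(0,1)$ there is a constant $C$ such that, for all $k\in\N$,
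\begin{align}
\|x(k)-x^\star\|^2+e(y(k))&\le C\,S_k^{-s}\,\Pi_s(S_k),\label{eq:upper}\\
\max_{0\le h\le k}S_h^{s}\,e(y(h))&\ge C^{-1}\,\Pi_s(S_k).\label{eq:lower}
\end{align}
In case (A), $C$ depends only on $s,m,N,Q$ and the numbers $\gamma_i,\rho_i,\theta_{i,j}$. In case (B), it may also depend on the problem and on the run.
\end{theorem}

Thus $\max_{h\le k}S_h^se(y(h))$ agrees, up to constant factors, with a quantity that does not involve the schedule.

\begin{corollary}[Exact rates]\label{cor:rates}
Let Assumptions \ref{asm:1} and \ref{asm:2} hold, and let $s\in(0,1)$.
\begin{itemize}
\item[(i)] We have $e(y(k))=O(S_k^{-s})$ if and only if, for some $\kappa\ge0$,
\begin{equation}\label{eq:holder}
f(x)\ge f^\star-\kappa\,v(x)^{\frac{2s}{1+s}}\qquad\forall x\in\dom f.
\end{equation}
In that case $\|x(k)-x^\star\|^2=O(S_k^{-s})$.
\item[(ii)] If $P(t)=\Theta(t^{-s})$ as $t\to\infty$, then $e(y(k))=\Theta(S_k^{-s})$ and $\|y(k)\|^2=\Theta(S_k^{1-s})$.
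\item[(iii)] If $f$ and $g$ are semialgebraic and there is no dual solution, then (ii) applies for some rational exponent in $(0,1)$.
\item[(iv)] If a dual solution exists, then \eqref{eq:holder} holds for every $s\in(0,1)$. If the set of dual solutions is also bounded, as under the assumptions of \cite{BAG}, then $\|x(k)-x^\star\|^2+e(y(k))=O(1/S_k)$.
\end{itemize}
\end{corollary}

Real-valued convex functions are Lipschitz on balls. The next statement therefore covers arbitrary convex constraints, such as quadratic ones on unbounded domains.

\begin{corollary}[No global Lipschitz condition]\label{cor:local}
Let $E>0$ satisfy $E\ge f^\star-\min f$. Let $B_j$ be the closed ball with center $x_j(0)$ and radius $4\sqrt{E/\rho_j}$. In case (A), Theorem~\ref{th:main} remains true if Assumption~\ref{asm:1}(ii) is replaced by the following: each $g_{i,j}$ has convex components on $\R^{n_j}$, and $\theta_{i,j}$ is a Lipschitz constant of $g_{i,j}$ on $B_j\cap\dom f_j$.
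\end{corollary}

\begin{remark}\label{rem:step}
The step size condition of \cite[Th.~1]{BAG} is $\gamma_i^{-1}>\frac12\phi_i+\frac32Q(\ell_i+\xi_i)$, where $\theta_j:=(\sum_l\theta_{l,j}^2)^{1/2}$ and\footnote{In \cite{BAG}, $\phi_i$ is printed with $\rho_i$ in the denominator. We read it as $\rho_j$, which is what the descent lemma used there requires.}
\[
\phi_i=\sum_{j\in\Nb_i}\frac{\theta_j^2}{\rho_j},\qquad
\ell_i=\sum_{j\in\Nb_i}\frac{\theta_{i,j}\theta_j}{\rho_j},\qquad
\xi_i=\sum_{j\in\Nb_i}\sum_{l\in\Nb_j}\frac{\theta_{l,j}\theta_j}{\rho_j}.
\]
It implies \eqref{eq:step}. Indeed, for $u\in\R^N$ put $\bar u_j:=(\sum_{l\in\Nb_j}u_l^2)^{1/2}$. Then $\sum_i\theta_{i,j}|u_i|\le\theta_j\bar u_j$. Hence $(\sum_i\theta_{i,j}u_i)^2$ is at most $\theta_j^2\bar u_j^2$, and also at most $\frac12\sum_i\theta_{i,j}\theta_j(u_i^2+\bar u_j^2)$. Dividing by $\rho_j$ and summing over $j$ gives $M\preceq\diag(\phi_i)$ and $M\preceq\frac12\diag(\ell_i+\xi_i)$.

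By diagonal dominance, \eqref{eq:step} also follows from the local rule
\[
\gamma_i^{-1}>\big(3Q+\tfrac12\big)\sum_{j\in\Nb_i}\frac{\theta_{i,j}}{\rho_j}\sum_{l\in\Nb_j}\theta_{l,j}.
\]
If $|\Nb_i|=d$ and $\rho_i=\theta_{i,j}=1$ for all $i$ and $j\in\Nb_i$, this threshold is $(3Q+\frac12)d^2$. The one in \cite{BAG} is $\frac12d^2+\frac32Q(d^{3/2}+d^{5/2})$.
\end{remark}

\begin{remark}
In case (B), the agents need not know $Q$, $\rho_i$ or $\theta_{i,j}$. The choice $\beta_k=1/(1+\log(k+1))$ handles every unknown bound on the delays, with $S_k=\Theta(k/\log k)$. The choice $\beta_k=1/(k+1)$ gives convergence for all delays of order $o(k)$. Vanishing steps are mentioned as an option in \cite{BAG}, and driving them by local counters is a classical device \cite{Borkar}.
\end{remark}

\section{Convergence analysis}

We first group the iterations into epochs and show that the resulting dual sequence satisfies a few inequalities in which delays no longer appear. We then bound the growth and the gap of any such sequence. Throughout, Assumptions \ref{asm:1} and \ref{asm:2} are in force. The letter $C$ denotes positive constants that may change from line to line; unless otherwise stated, they have the dependence described in Theorem~\ref{th:main}.

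For $y\in\R^m$, let
\[
w_j(y):=\sum_{l}\theta_{l,j}\|y_l\|,\qquad
\mu(y):=\sum_j\frac{w_j(y)^2}{\rho_j}=\sum_{i,l}M_{i,l}\|y_i\|\|y_l\|\le\|M\|\|y\|^2.
\]
The next two lemmas are standard. We prove them to confirm that no constraint qualification is involved.

\begin{lemma}\label{lem:basic}
For all $y,z\in\Omega$:
\begin{itemize}
\item[(i)] $\rho_j\|X_j(z)-X_j(y)\|\le w_j(z-y)$ for all $j$;
\item[(ii)] $0\le e(z)-e(y)+\langle G(y),z-y\rangle\le\frac12\mu(z-y)$;
\item[(iii)] $\sum_j\rho_j\|X_j(y)-x_j^\star\|^2\le2e(y)$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $L_j(x_j,y):=f_j(x_j)+\sum_{l\in\Nb_j}\langle y_l,g_{l,j}(x_j)\rangle$ is $\rho_j$-strongly convex in $x_j$, so
\begin{equation}\label{eq:sc}
L_j(x_j,y)\ge L_j(X_j(y),y)+\tfrac{\rho_j}2\|x_j-X_j(y)\|^2.
\end{equation}
Put $\delta_j:=\|X_j(z)-X_j(y)\|$. Take $x_j=X_j(z)$ in \eqref{eq:sc}, and add the same inequality with $y$ and $z$ exchanged. This gives $\rho_j\delta_j^2\le w_j(z-y)\delta_j$, hence (i).

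The first inequality in (ii) is $q(z)\le f(X(y))+\langle z,G(y)\rangle$. For the second, \eqref{eq:sc} gives
\begin{align*}
q(z)&\ge q(y)+\sum_j\tfrac{\rho_j}2\delta_j^2+\langle G(z),z-y\rangle\\
&\ge q(y)+\langle G(y),z-y\rangle+\sum_j\big(\tfrac{\rho_j}2\delta_j^2-w_j(z-y)\delta_j\big),
\end{align*}
and the last sum is at least $-\frac12\mu(z-y)$. For (iii), sum \eqref{eq:sc} at $x^\star$ and use $\langle y,g(x^\star)\rangle\le0$.
\end{proof}

\begin{lemma}\label{lem:P}
The two expressions in \eqref{eq:P} coincide, and both minima are attained. Moreover, $P(t)\downarrow0$ as $t\to\infty$, and $P(t)\le e(0)\le(2+\|M\|)P(1)$ for all $t>0$.
\end{lemma}
\begin{proof}
The function $e$ is convex and nonnegative, and it is continuous on $\Omega$ by Lemma~\ref{lem:basic}(ii). So the second minimum is attained at some $z_t$. By Lemma~\ref{lem:basic}(ii), its optimality condition reads $z_t=\proj_\Omega(tG(z_t))$. Since $\Omega$ is a closed convex cone,
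\[
\tfrac t2v(x)^2=\max_{z\in\Omega}\big\{\langle z,g(x)\rangle-\tfrac1{2t}\|z\|^2\big\},
\]
with maximizer $\proj_\Omega(tg(x))$. Therefore $f(x)+\frac t2v(x)^2\ge q(z_t)-\frac1{2t}\|z_t\|^2$ for all $x$, with equality at $x^t:=X(z_t)$. This proves \eqref{eq:P}. In particular, $P$ is nonincreasing and $0\le P\le e(0)$.

Since $f(x^t)+\frac t2v(x^t)^2\le f^\star$, the points $x^t$ lie in the compact set $\{f\le f^\star\}$ and $v(x^t)\to0$. Their cluster points are feasible, so $\liminf_{t\to\infty}f(x^t)\ge f^\star$. Hence $P(t)\le f^\star-f(x^t)\to0$.

Finally, $\langle G(z_1),z_1\rangle=\|z_1\|^2$. Lemma~\ref{lem:basic}(ii) with $y=z_1$ and $z=0$ gives $e(0)\le e(z_1)+(2+\|M\|)\|z_1\|^2/2\le(2+\|M\|)P(1)$.
\end{proof}

\subsection{Eliminating the delays}

Let $\Delta(k):=y(k+1)-y(k)$ and $\mu_k:=\mu(\Delta(k))$. Let $D(k)$ be the maximum of $Q$ and of all the delays $h-\tau^h_{i,j}$ with $h\le k$, and set
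\[
\sigma(k):=\max\Big\{0,\ \inf_{t\ge k}\,(t-3D(t))\Big\}.
\]
In case (A), $\sigma(k)=\max\{0,k-3Q\}$. In case (B), $\beta_kD(k)\to0$, and hence $D(k)=o(k)$. In both cases, $\sigma$ is nondecreasing, $\sigma(k)\le k$ and $\sigma(k)\to\infty$.

As observed in \cite{BAG}, the delays come in two layers. Fix $j$ and $t\in\N$ with $k-D(k)\le t\le k$. If agent $j$ was active before time $t$, its last such update took place at some $p\ge t-Q$, and it used dual variables with indices at least $p-D(k)\ge k-3D(k)$. Otherwise $t<Q$, $\sigma(k)=0$ and $x_j(t)=X_j(y(0))$. Either way, $x_j(t)=X_j(\hat y)$, where each block $\hat y_l$ is a value of $y_l$ at some time in $[\sigma(k),k]$. Lemma~\ref{lem:basic}(i) yields
\begin{equation}\label{eq:stale}
\rho_j\|x_j(t)-X_j(y(k))\|\le\sum_{h=\sigma(k)}^{k-1}w_j(\Delta(h)).
\end{equation}

We use a Lyapunov function with memory, in the spirit of \cite[\S7.5]{BT} and \cite{SHY}:
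\[
U(k):=e(y(k))+H(k),\qquad
H(k):=\frac12\sum_{h=0}^{k-1}\frac{\mu_h}{\beta_h}\sum_{t\ge k:\ \sigma(t)\le h}\beta_t .
\]
Let also $W_k$ be the sum of $\beta_t$ over all $t$ with $t\ge\sigma(k)$ and $\sigma(t)\le k$.

\begin{lemma}\label{lem:descent}
There are $\alpha>0$ and $k_0\in\N$ such that, for all $k\ge k_0$,
\begin{equation}\label{eq:descent}
U(k)-U(k+1)\ge\alpha\frac{\|\Delta(k)\|^2}{\beta_k},\qquad
\sum_{h=\sigma(k)}^{k-1}\beta_h\le3Q,\qquad W_k\le6Q+1.
\end{equation}
In case (A), $k_0=0$ and $\alpha$ is the least eigenvalue of $\Gamma^{-1}-(3Q+\frac12)M$.
\end{lemma}
\begin{proof}
For $k\in T_i$, the characterization of the projection gives
\begin{equation}\label{eq:proj}
\big\langle F_i(k)-\Delta_i(k)/\gamma_i(k),\ z_i-y_i(k+1)\big\rangle\le0\qquad\forall z_i\in\Omega_i.
\end{equation}
The choice $z_i=y_i(k)$ shows that $\langle F_i(k),\Delta_i(k)\rangle\ge\|\Delta_i(k)\|^2/\gamma_i(k)$. Next, by \eqref{eq:stale},
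\begin{align*}
\sum_i\langle F_i(k)-G_i(y(k)),\Delta_i(k)\rangle
&\le\sum_{h=\sigma(k)}^{k-1}\sum_j\frac{w_j(\Delta(k))\,w_j(\Delta(h))}{\rho_j}\\
&\le\frac12\sum_{h=\sigma(k)}^{k-1}\Big(\frac{\beta_h}{\beta_k}\mu_k+\frac{\beta_k}{\beta_h}\mu_h\Big).
\end{align*}
Lemma~\ref{lem:basic}(ii) gives $e(y(k))-e(y(k+1))\ge\langle G(y(k)),\Delta(k)\rangle-\frac12\mu_k$. By definition,
\[
H(k)-H(k+1)=\frac12\sum_{h=\sigma(k)}^{k-1}\frac{\beta_k}{\beta_h}\mu_h-\frac{\mu_k}{2\beta_k}\sum_{t>k:\ \sigma(t)\le k}\beta_t.
\]
Combining these relations, we obtain
\begin{equation}\label{eq:U}
U(k)-U(k+1)\ge\sum_{i:\,k\in T_i}\frac{\|\Delta_i(k)\|^2}{\gamma_i(k)}-\frac{W_k}{2\beta_k}\mu_k.
\end{equation}
In case (A), $k-\sigma(k)\le3Q$ and $W_k\le6Q+1$, so the claim follows from \eqref{eq:step}.

In case (B), we show that $W_k\to0$. Fix $\varepsilon\in(0,\frac14]$. For large $k$ and all $t\ge k$,
\[
3D(t)\le\frac\varepsilon{\beta_t}\le\frac{\varepsilon(t+1)}{(k+1)\beta_k}\le\frac\varepsilon{\beta_k}+t-k.
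\]
Hence $k-\sigma(k)\le\varepsilon/\beta_k$ for all large $k$. The sum defining $W_k$ runs over an interval $[\sigma(k),\bar k]$ with $\sigma(\bar k)\le k\le\bar k$. Therefore $\bar k-\sigma(k)\le2\varepsilon/\beta_{\bar k}\le(\bar k+1)/2$. On this interval, $\beta_t\le\frac{\bar k+1}{t+1}\beta_{\bar k}\le2\beta_{\bar k}$. So $W_k\le2\beta_k+4\varepsilon$, and $W_k\to0$ as $\varepsilon$ is arbitrary.

Update number $\nu$ of any agent occurs at a time $k$ with $\nu+1\le k+1\le Q(\nu+1)$. Consequently, in case (B),
\begin{equation}\label{eq:gb}
\beta_k\le\gamma_i(k)\le Q\beta_k\qquad\forall k\in T_i.
\end{equation}
Choose $k_0$ such that $W_k\le1$ and $Q\|M\|W_k\le1$ for all $k\ge k_0$. Then \eqref{eq:U} gives \eqref{eq:descent} with $\alpha=1/(2Q)$.
\end{proof}

The following notion is a variant of the sufficient decrease and relative error conditions of \cite{ABS}.

\begin{definition}
Let $b\ge1$. A sequence $(Y_n,V_n)_{n\in\N}$ in $\Omega\times\R$ is \emph{$b$-regular} if $V_n$ is nonincreasing, $e(Y_n)\le V_n$ for all $n$, and the following holds. For each $n\ge1$, with $d_n:=\sqrt{V_{n-1}-V_n}$, there is $\zeta_n\in\R^m$ such that
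\begin{gather}
\|Y_n-Y_{n-1}\|\le bd_n,\qquad\|\zeta_n\|\le bd_n,\label{eq:R1}\\
e(z)\ge V_n-bd_n^2+\langle\zeta_n,z-Y_n\rangle\qquad\forall z\in\Omega.\label{eq:R2}
\end{gather}
\end{definition}

Starting at $k_0$, cut the time axis into consecutive \emph{half-epochs}. Each is the shortest interval on which the $\beta_k$ sum to at least $3Q$; this sum is then at most $3Q+1$. For $n\ge1$, epoch $n$ is the union $[k_{n-1},k_n)$ of half-epochs $2n-1$ and $2n$.

\begin{lemma}\label{lem:regular}
The sequence $Y_n:=y(k_n)$, $V_n:=U(k_n)$ is $b$-regular for a constant $b$. Moreover,
\begin{equation}\label{eq:length}
\sum_{k=k_{n-1}}^{k_n-1}\|\Delta(k)\|\le Cd_n,\qquad\sigma(k_n)\ge k_{n-1}\qquad\forall n\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Clearly $e(Y_n)\le V_n$. By \eqref{eq:descent}, $V_n$ is nonincreasing, and the sum of $\|\Delta(k)\|^2/\beta_k$ over epoch $n$ is at most $d_n^2/\alpha$. The Cauchy--Schwarz inequality gives the first bound in \eqref{eq:length}, and thus the first in \eqref{eq:R1}.

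Let $J$ be the second half of epoch $n$. If $k\in J\cup\{k_n\}$, then $\sigma(k)\ge k_{n-1}$. Otherwise $[\sigma(k),k)$ would strictly contain the first half, against the second bound in \eqref{eq:descent}. Hence \eqref{eq:stale} and Lemma~\ref{lem:basic}(i) give
\begin{equation}\label{eq:FG}
\|F_i(k)-G_i(Y_n)\|\le Cd_n\qquad\forall k\in J,\ i\in\I.
\end{equation}
Also, only indices $h\ge\sigma(k_n)\ge k_{n-1}$ contribute to $H(k_n)$, and their inner sums are at most $W_h\le6Q+1$. Therefore
\begin{equation}\label{eq:H}
V_n-e(Y_n)=H(k_n)\le Cd_n^2.
\end{equation}

Fix $i$. For every $k\in J$ except the first $Q-1$, there is $p\in T_i\cap J$ with $k-Q<p\le k$, and then $\beta_p\ge\beta_k$. Each $p$ serves at most $Q$ indices $k$, so $\sum_{p\in T_i\cap J}\beta_p\ge(3Q-Q)/Q=2$. Hence some $p\in T_i\cap J$ satisfies $\|\Delta_i(p)\|^2/\beta_p^2\le d_n^2/(2\alpha)$. For this $p$, put
\[
\pi_i:=F_i(p)-\Delta_i(p)/\gamma_i(p).
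\]
We have $\gamma_i(p)\ge\beta_p/C$, trivially in case (A) and by \eqref{eq:gb} in case (B). So $\|\pi_i-G_i(Y_n)\|\le Cd_n$ by \eqref{eq:FG}. For $z_i\in\Omega_i$, we use \eqref{eq:proj} and then $\langle F_i(h),\Delta_i(h)\rangle\ge0$ to get
\[
\langle\pi_i,z_i-y_i(k_n)\rangle\le-\sum_{h=p+1}^{k_n-1}\langle\pi_i,\Delta_i(h)\rangle
\le\sum_{h=p+1}^{k_n-1}\langle F_i(h)-\pi_i,\Delta_i(h)\rangle\le Cd_n^2.
\]
Let $\zeta_n:=\col((\pi_i)_{i\in\I})-G(Y_n)$. Then $\|\zeta_n\|\le Cd_n$, and by Lemma~\ref{lem:basic}(ii),
\[
e(z)\ge e(Y_n)-\langle G(Y_n),z-Y_n\rangle\ge e(Y_n)+\langle\zeta_n,z-Y_n\rangle-Cd_n^2.
\]
Together with \eqref{eq:H}, this is \eqref{eq:R2}.
\end{proof}

\subsection{Growth of regular sequences}

In this subsection, $(Y_n,V_n)$ is any $b$-regular sequence. The next lemma is the core of the analysis. It says that the distance from a better point grows more slowly than any power of the factor by which the gap shrinks.

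\begin{lemma}\label{lem:escape}
For every $\eta>0$ there is $C=C(b,m,\eta)$ with the following property. If $h\le k$, $V_k>0$, $z\in\Omega$ and $e(z)\le V_k/4$, then
\[
\|Y_k-z\|\le C\big(\|Y_h-z\|+\sqrt{V_h}\big)\,(V_h/V_k)^\eta.
\]
\end{lemma}
\begin{proof}
Let $r_n:=\|Y_n-z\|$, $R_0:=r_h+b\sqrt{V_h}$ and $R_l:=6^lR_0$. By \eqref{eq:R1}, $|r_n-r_{n-1}|\le bd_n\le R_0$ for $n>h$. Let $L$ be the least $l\in\N$ with $r_k\le2R_l$. Our aim is to bound $L$.

For $0\le l<L$, let $j_l$ be the first index $n\in(h,k]$ with $r_n>2R_l$. Let $i_l$ be the last index $n\in[h,j_l)$ with $r_n\le R_l$. On $I_l:=(i_l,j_l]$ we have
\begin{equation}\label{eq:shell}
R_l<r_n\le3R_l\quad\forall n\in I_l,\qquad b\sum_{n\in I_l}d_n\ge R_l.
\end{equation}
Since $r_n\le3R_l<R_{l+1}$ on $[h,j_l]$, we have $j_l\le i_{l+1}$ whenever $l+1<L$. So the intervals $I_l$ are disjoint and ordered.

Put $K:=6^{1/\eta}$. Call $l$ \emph{fast} if $V_{i_l}>KV_{j_l}$, and \emph{slow} otherwise. As $V_n$ is nonincreasing, there are at most $\eta\log_6(V_h/V_k)$ fast indices.

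For a slow $l$, let $n=n_l$ minimize $d_n$ over $I_l$. By \eqref{eq:shell},
\[
\frac{d_nR_l}b\le\sum_{t\in I_l}d_t^2\le V_{i_l}\le KV_n.
\]
Using \eqref{eq:R1} and $b^2V_n\le R_0^2$, we deduce
\begin{equation}\label{eq:slow}
\|\zeta_n\|\le\frac{b^2KV_n}{R_l},\qquad bd_n^2\le bK^2\,36^{-l}\,V_n.
\end{equation}
Let $l_0\in\N$ be the least integer with $bK^236^{-l_0}\le1/8$.

Take two slow indices $l'>l\ge l_0$, and write $n=n_l$ and $n'=n_{l'}$. Inequality \eqref{eq:R2} at the point $z$ gives
\[
\chi:=\langle\zeta_n,Y_n-z\rangle\ge\tfrac78V_n-e(z)\ge\tfrac58V_n.
\]
At the point $Y_{n'}$, where $e(Y_{n'})\le V_{n'}\le V_n$, it gives $\langle\zeta_n,Y_{n'}-Y_n\rangle\le V_n/8\le\chi/5$. Thus $\langle\zeta_n,Y_{n'}-z\rangle\le6\chi/5$. Moreover, $r_{n'}>6R_l\ge2r_n$. The unit vectors $u_l:=(Y_{n_l}-z)/r_{n_l}$ therefore satisfy
\[
\langle\zeta_n,u_l-u_{l'}\rangle\ge\frac\chi{r_n}-\frac{3\chi}{5r_n}\ge\frac{V_n}{12R_l}.
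\]
By \eqref{eq:slow}, $\|u_l-u_{l'}\|\ge1/(12b^2K)$.

A comparison of volumes shows that at most $(1+2/\varepsilon)^m$ unit vectors in $\R^m$ can have mutual distances at least $\varepsilon$. Hence
\[
L\le l_0+(1+24b^2K)^m+\eta\log_6(V_h/V_k).
\]
The claim follows from $r_k\le2\cdot6^LR_0$.
\end{proof}

\begin{lemma}\label{lem:rate}
Let $s\in(0,1)$, $n\ge1$ and $A\ge\max\{\Pi_s(n),V_0,\|Y_0\|^2\}$, with $A>0$. Then $V_n\le CAn^{-s}$, where $C=C(b,m,s)$.
\end{lemma}
\begin{proof}
Divide $Y_k$ and $\zeta_k$ by $\sqrt A$, divide $V_k$ and $P$ by $A$, and replace $e$ by $e(\sqrt A\,\cdot)/A$. This preserves $b$-regularity and the second formula in \eqref{eq:P}. Apart from $e\ge0$, nothing else about $e$ is used here or in Lemma~\ref{lem:escape}. So we may assume $A=1$. We may also assume $V_n>4n^{-s}$.

Let $\omega:=(1-s)/(2s)$. For $0\le k\le n$, the number $t:=(4/V_k)^{1/s}$ lies in $[1,n]$, so $P(t)\le t^{-s}$. The corresponding minimizer $z^k\in\Omega$ in \eqref{eq:P} satisfies
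\begin{equation}\label{eq:zk}
e(z^k)\le V_k/4,\qquad\|z^k\|\le\sqrt{2t^{1-s}}=\sqrt2\,4^\omega V_k^{-\omega}.
\end{equation}

We claim that $B:=\max_{0\le k\le n}\|Y_k\|V_k^\omega$ is at most $C$. Suppose that $B>1$, let $k$ attain the maximum, and put $R:=V_k^{-\omega}\ge1\ge\|Y_0\|$. Let $h$ be the first index with $\|Y_h\|>R$. Then $1\le h\le k$, and $\|Y_h\|\le R+b\le(1+b)R$ because $d_h\le1$. Moreover, $R<\|Y_h\|\le BV_h^{-\omega}$, that is, $(V_h/V_k)^\omega<B$. Lemma~\ref{lem:escape} with $z=z^k$ and $\eta=\omega/2$ gives
\[
BR=\|Y_k\|\le\|z^k\|+C\big(\|Y_h\|+\|z^k\|+1\big)\sqrt B\le CR\sqrt B.
\]
This proves the claim.

We conclude with a recursion of the type used for block coordinate descent \cite{BeckT}. For $1\le k\le n$, \eqref{eq:R1}, \eqref{eq:R2}, \eqref{eq:zk} and the claim give
\[
\tfrac34V_k\le bd_k^2+bd_k\|Y_k-z^k\|\le Cd_kV_k^{-\omega}.
\]
Since $2+2\omega=1+1/s$, we get $V_{k-1}\ge V_k(1+\delta V_k^{1/s})$ for some $\delta=\delta(b,m,s)>0$. As $1/s\ge1$ and $V_k\le1$,
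\[
V_k^{-1/s}-V_{k-1}^{-1/s}\ge V_k^{-1/s}\Big(1-\frac1{1+\delta V_k^{1/s}}\Big)\ge\frac\delta{1+\delta}.
\]
Summing over $k=1,\dots,n$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:converse}
Let $s\in(0,1)$, $n\in\N$ and $A\ge\max\{V_0,\|Y_0\|^2\}$. If $e(Y_j)\le A(j+1)^{-s}$ for all $j\le n$, then $\|Y_n\|^2\le CA(n+1)^{1-s}$, where $C=C(b,s)$.
\end{lemma}
\begin{proof}
Inequality \eqref{eq:R2} with index $j\ge1$ and $z=Y_j$ reads $V_j\le e(Y_j)+b(V_{j-1}-V_j)$. So $V_j\le e(Y_j)+\lambda V_{j-1}$, with $\lambda:=b/(1+b)$. Since $j+1\le(i+1)(j-i+1)$ for $0\le i\le j$, we get, for $j\le n$,
\[
V_j\le A\sum_{i=0}^j\lambda^{j-i}(i+1)^{-s}\le A(j+1)^{-s}\sum_{l\ge0}(l+1)\lambda^l=(1+b)^2A(j+1)^{-s}.
\]
For $2^l\le n$, the Cauchy--Schwarz inequality then gives
\[
\sum_{j=2^l}^{2^{l+1}-1}d_j\le\sqrt{2^lV_{2^l-1}}\le(1+b)\sqrt A\,2^{l(1-s)/2}.
\]
Sum over $l$ and use $\|Y_n\|\le\|Y_0\|+b\sum_{j=1}^nd_j$.
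\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

If $e(0)=0$, then $P\equiv0$, and $x(0)=x^\star$ by Lemma~\ref{lem:basic}(iii). Since $x^\star$ is feasible, the iterates never move, and all claims hold. Assume from now on that $e(0)>0$.

Let $(Y_n,V_n)$ be as in Lemma~\ref{lem:regular}. In case (A), $Y_0=0$ and $V_0=e(0)$. In case (B), the constants may depend on the run. So in both cases, by Lemma~\ref{lem:P},
\begin{equation}\label{eq:init}
V_0+\|Y_0\|^2\le Ce(0)\le CP(1).
\end{equation}
The construction of the epochs gives
\begin{equation}\label{eq:S}
n+1\le S_k\le C(n+1)\qquad\forall k\in[k_n,k_{n+1}],\ n\in\N.
\end{equation}

\emph{Upper bound.} Let $k\in[k_n,k_{n+1})$ with $n\ge2$. Then $\sigma(k)\ge k_{n-1}$, so \eqref{eq:stale} with $t=k$ and \eqref{eq:length} give
\[
\|x(k)-X(y(k))\|\le C(d_n+d_{n+1})\le C\sqrt{V_{n-1}}.
\]
Also, $e(y(k))\le U(k)\le V_{n-1}$. By Lemma~\ref{lem:basic}(iii),
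\begin{equation}\label{eq:primal}
\|x(k)-x^\star\|^2+e(y(k))\le CV_{n-1}.
\end{equation}
Lemma~\ref{lem:rate} and \eqref{eq:init} yield $V_{n-1}\le C(n-1)^{-s}\Pi_s(n-1)$. Together with \eqref{eq:S}, this proves \eqref{eq:upper} for $k\ge k_2$.

For $k<k_2$ in case (A), the same argument bounds the left side of \eqref{eq:primal} by $CV_0\le CP(1)$, while $S_k\le12Q$. In case (B), these finitely many indices are absorbed in $C$, because $P(1)>0$. So \eqref{eq:upper} holds for all $k$. By \eqref{eq:Pi0}, $x(k)\to x^\star$.

\emph{Lower bound.} Let $A:=\max_{h\le k}S_h^se(y(h))\ge e(0)$, and let $t\in[1,S_k]$. If $t<S_{k_0}$, which can only happen in case (B), then $t^sP(t)\le Ce(0)\le CA$. Otherwise, let $n$ be the largest index with $S_{k_n}\le t$. Then $k_n\le k$. By \eqref{eq:S}, $n+1\le t\le C(n+1)$, and $e(Y_j)\le A(j+1)^{-s}$ for all $j\le n$. Now \eqref{eq:P}, \eqref{eq:init} and Lemma~\ref{lem:converse} give
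\[
P(t)\le e(Y_n)+\frac{\|Y_n\|^2}{2t}\le CAt^{-s}.
\]
Taking the supremum over $t$ proves \eqref{eq:lower}. \hfill$\blacksquare$

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
(i) By Theorem~\ref{th:main}, $e(y(k))=O(S_k^{-s})$ if and only if $\Pi_s$ is bounded, and then the primal rate follows. Since $P\le e(0)$, $\Pi_s$ is bounded if and only if, for some $A>0$, $P(t)\le At^{-s}$ for all $t>0$. By the first formula in \eqref{eq:P}, this means that for all $x\in\dom f$,
\[
f^\star-f(x)\le\inf_{t>0}\big\{At^{-s}+\tfrac t2v(x)^2\big\}=c_sA^{\frac1{1+s}}v(x)^{\frac{2s}{1+s}},
\]
where $c_s>0$ depends only on $s$.

(ii) Here constants may depend on the problem. Theorem~\ref{th:main} gives $e(y(k))\le CS_k^{-s}$. Lemma~\ref{lem:converse}, \eqref{eq:length} and \eqref{eq:S} then give $\|y(k)\|^2\le CS_k^{1-s}$. Let $c>0$ satisfy $P(t)\ge ct^{-s}$ for large $t$. For fixed $\lambda>0$ and large $k$, \eqref{eq:P} with $t=\lambda S_k$ yields
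\[
c\lambda^{-s}\le S_k^se(y(k))+\frac1{2\lambda}S_k^{s-1}\|y(k)\|^2.
\]
If $\lambda$ is large enough, the second term is at most $c\lambda^{-s}/2$, which gives the lower bound on $e(y(k))$. If $\lambda$ is small enough, the first term is at most $c\lambda^{-s}/2$, which gives the lower bound on $\|y(k)\|$.

(iii) The function $P$ is semialgebraic by the Tarski--Seidenberg theorem. It is positive because there is no dual solution. Every positive semialgebraic function on $(0,\infty)$ is asymptotic at infinity to $ct^{-s}$, for some $c>0$ and some rational $s$ (see, e.g., \cite{vdDM}). Here $s>0$, because $P(t)\to0$. If $s\ge1$, the minimizers $z_t$ in \eqref{eq:P} would stay bounded as $t\to\infty$, and any cluster point would be a dual solution. So $s<1$.

(iv) If $y^\star$ is a dual solution, then $P(t)\le\|y^\star\|^2/(2t)$, so every $\Pi_s$ is bounded. If the set of dual solutions is also bounded, then so are all sublevel sets of $e$ in $\Omega$ \cite[Cor.~8.7.1]{Rock}, and hence $(Y_n)$ is bounded. Inequality \eqref{eq:R2} at $y^\star$ then gives $V_{n-1}-V_n\ge\delta V_n^2$ for some $\delta>0$. As long as $V_n>0$, it follows that $V_n^{-1}-V_{n-1}^{-1}\ge\delta/(1+\delta V_0)$. Thus $V_n=O(1/n)$, and we conclude by \eqref{eq:S} and \eqref{eq:primal}.
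\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
Add the indicator function of $B_j$ to each $f_j$. By strong convexity, every $x$ with $f(x)\le f^\star$ satisfies $\rho_j\|x_j-x_j(0)\|^2\le2E$. So the truncated problem satisfies Assumption~\ref{asm:1}, and it has the same $x(0)$, $x^\star$, $f^\star$ and $P$ as the original one.

Run Algorithm~1 on the truncated problem. By Lemma~\ref{lem:descent}, $e(y(k))+H(k)\le e(0)\le E$. The variable $x_j(k)$ is computed from dual variables with indices at least $k-2Q$. For $\max\{0,k-2Q\}\le h<k$, the weight of $\mu_h$ in $H(k)$ is $(h+3Q-k+1)/2\ge Q/2$. Lemma~\ref{lem:basic}(i) and the Cauchy--Schwarz inequality give
\[
\rho_j\|x_j(k)-X_j(y(k))\|^2\le2Q\sum_{h=\max\{0,k-2Q\}}^{k-1}\mu_h\le4H(k).
\]
By Lemma~\ref{lem:basic}(iii), the distances of both $x_j(k)$ and $X_j(y(k))$ from $x_j(0)$ are therefore at most
\[
\frac{\sqrt{4H(k)}+\sqrt{2e(y(k))}+\sqrt{2E}}{\sqrt{\rho_j}}\le(\sqrt6+\sqrt2)\sqrt{E/\rho_j}<4\sqrt{E/\rho_j}.
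\]
These points are interior to $B_j$, so they also solve the untruncated convex subproblems. By induction on $k$, the two runs coincide, and so do their dual gaps.
\end{proof}

\section{Analytical examples}

Two examples with a single agent show that the primal rate and the delay condition cannot be improved in general.

\emph{The primal rate is attained for every $s\in(0,1)$.} Consider a Cobb--Douglas utility with an exhausted resource:
\[
\min_{x=(u_1,u_2)\in\R^2_{\ge0}}\ \tfrac12\|x\|^2-u_1^su_2^{1-s}\quad\text{s.t.}\quad u_1\le0,
\]
where the quadrant is the domain of $f$. Assumption~\ref{asm:1} holds, with $x^\star=0$ and $f^\star=0$. Rescaling $u_1$ by $\sqrt{1+t}$ and minimizing along rays gives
\[
P(t)=\tfrac12\,s^s(1-s)^{1-s}\,(1+t)^{-s}.
\]
Since $tP(t)$ is unbounded, there is no dual solution, and \cite[Th.~1]{BAG} does not apply. The Lagrangian is $\frac12\|x\|^2$ plus a positively homogeneous function of $x$. Optimality along the ray through $X(y)$ thus gives $e(y)=\frac12\|X(y)\|^2$. In case (A), $x(k)=X(y(h))$ for some $h\in[k-2Q,k]$. Corollary~\ref{cor:rates}(ii) then shows that $\|x(k)-x^\star\|^2=\Theta(k^{-s})$ for every admissible schedule.

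\emph{The delay condition in case (B) is sharp.} Fix $\varepsilon>0$ and a sequence $(\beta_k)$ as in (B). Consider $f(x)=\frac\varepsilon4(x-1)^2$ with the constraint $x=0$, so that $X(y)=1-2y/\varepsilon$. Let $T_1=\N$. Cut $\N$ into consecutive shortest intervals $[t_n,t_{n+1})$ on which the $\beta_k$ have a sum $\varepsilon_n\ge\varepsilon$; then $\varepsilon_n\to\varepsilon$. Set $\tau_{1,1}^k:=t_n$ on $[t_n,t_{n+1})$. This ensures $\beta_k(k-\tau_{1,1}^k)<\varepsilon$ for all $k$.

The numbers $u_n:=X(y(t_n))=x(t_{n+1})$ satisfy
\[
u_{n+1}=u_n-\frac{2\varepsilon_n}\varepsilon\,u_{n-1},\qquad u_{-1}=u_0=1.
\]
The companion matrices of this recursion are invertible. They converge to a matrix whose eigenvalues, the roots of $\lambda^2-\lambda+2$, are distinct and have modulus $\sqrt2$. In a suitable norm, all but finitely many of them therefore expand every vector by a factor of at least $1.2$. Hence $(x(k))$ is unbounded. The condition $\beta_k(k-\tau^k_{i,j})\to0$ cannot be replaced by a bound independent of the problem, however small.

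\section{Conclusion}

The asynchronous dual ascent solves feasible strongly convex problems whether or not multipliers exist. For constant steps and exponents below one, the order of its dual gap is determined by the problem alone, and the schedule affects only the constants. The constants obtained here are far from optimized: the packing argument makes them grow very quickly with the number of constraints, and they blow up as $s\to1$. At the endpoint $s=1$, our analysis covers only the case of a nonempty and bounded set of dual solutions.

\begin{thebibliography}{99}
\small
\bibitem{Low} S. H. Low and D. E. Lapsley, ``Optimization flow control I: Basic algorithm and convergence,'' \emph{IEEE/ACM Trans. Networking}, vol. 7, 1999.
\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.
\bibitem{BAG} M. Bianchi, W. Ananduta, and S. Grammatico, ``The distributed dual ascent algorithm is robust to asynchrony,'' arXiv:2105.01372, 2021.
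\bibitem{Su} Y. Su, Z. Wang, M. Cao, M. Jia, and F. Liu, ``Convergence analysis of dual decomposition algorithm in distributed optimization: Asynchrony and inexactness,'' arXiv:2103.02784, 2021.
\bibitem{WangHu} J. Wang and G. Hu, ``Duality-based distributed optimization with communication delays in multi-cluster networks,'' arXiv:2208.11485, 2022.
\bibitem{Tseng} P. Tseng, ``On the rate of convergence of a partially asynchronous gradient projection algorithm,'' \emph{SIAM J. Optim.}, vol. 1, 1991.
\bibitem{SHY} T. Sun, R. Hannah, and W. Yin, ``Asynchronous coordinate descent under more realistic assumptions,'' arXiv:1705.08494, 2017.
\bibitem{Ubl} M. Ubl and M. T. Hale, ``Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes,'' arXiv:2203.11307, 2022.
\bibitem{Wu} X. Wu, S. Magn\'usson, H. R. Feyzmahdavian, and M. Johansson, ``Delay-adaptive step-sizes for asynchronous learning,'' arXiv:2202.08550, 2022.
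\bibitem{Borkar} V. S. Borkar, ``Asynchronous stochastic approximations,'' \emph{SIAM J. Control Optim.}, vol. 36, 1998.
\bibitem{Lin} Y. Lin, I. Shames, and D. Ne\v{s}i\'c, ``Asynchronous distributed optimization via dual decomposition and block coordinate subgradient methods,'' arXiv:2102.07953, 2021.
\bibitem{BD} J. P. Boyle and R. L. Dykstra, ``A method for finding projections onto the intersection of convex sets in Hilbert spaces,'' in \emph{Advances in Order Restricted Statistical Inference}. Springer, 1986.
\bibitem{Pang1} C. H. J. Pang, ``Subdifferentiable functions and partial data communication in a distributed deterministic asynchronous Dykstra's algorithm,'' arXiv:1806.07734, 2018.
\bibitem{Pang2} C. H. J. Pang, ``Linear and sublinear convergence rates for a subdifferentiable distributed deterministic asynchronous Dykstra's algorithm,'' arXiv:1807.00110, 2018.
\bibitem{Jin} Q. Jin, ``Convergence rates of a dual gradient method for constrained linear ill-posed problems,'' \emph{Numer. Math.}, vol. 151, 2022.
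\bibitem{JinWang} Q. Jin and W. Wang, ``Dual gradient flow for solving linear ill-posed problems in Banach spaces,'' arXiv:2209.05682, 2022.
\bibitem{Neubauer} A. Neubauer, ``On converse and saturation results for Tikhonov regularization of linear ill-posed problems,'' \emph{SIAM J. Numer. Anal.}, vol. 34, 1997.
\bibitem{ABS} H. Attouch, J. Bolte, and B. F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' \emph{Math. Program.}, vol. 137, 2013.
\bibitem{BeckT} A. Beck and L. Tetruashvili, ``On the convergence of block coordinate descent type methods,'' \emph{SIAM J. Optim.}, vol. 23, 2013.
\bibitem{vdDM} L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol. 84, 1996.
\bibitem{Rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\end{thebibliography}

\end{document}
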